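# Sharp Growth of Weak Sharp Minimum Constants in Piecewise Linear Multiobjective Optimization over Second-Order Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a piecewise linear multiobjective problem whose ordering cone is polyhedral and has nonempty interior. By results of Zheng and Ng, its weak-Pareto solutions are globally weak sharp as soon as the residual tends to infinity with the distance to the solution set. We determine what remains of this criterion for the second-order cone in $\mathbb R^n$, $n\ge3$. Under the same coercivity condition, and without convexity, the best weak sharp minimum constant on the ball of radius $r$ is $O(r^{\theta})$, where $\theta=1-2^{-\max\{1,n-3\}}$. For every $n\geq 3$, we construct an unconstrained problem with a continuous single-valued objective that attains this order. We also prove that validity of the criterion for all piecewise linear multifunctions characterizes the polyhedral cones among the closed convex cones with nonempty interior in any Banach space. Finally, no sublinear growth rate is valid for all such cones in $\mathbb R^3$.

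**Key words.** piecewise linearity, weak sharp minima, second-order cone, error bound, multiobjective optimization

**AMS subject classifications.** 90C26, 90C29, 90C31

## 1. Introduction

Hoffman's theorem [7] gives a global error bound for every consistent system of linear inequalities. For piecewise linear systems the bound survives when the residual is small (Robinson [18]), but its global validity depends on the behavior of the system at infinity (see [4, 5, 21]). In multiobjective optimization this behavior is governed by the ordering cone as well as by the data. This paper measures the effect of the cone.

Let $X,Y$ be Banach spaces and let $C\subset Y$ be a closed convex cone with nonempty interior. A *polyhedron* is an intersection of finitely many closed half-spaces. A multifunction $F:X\rightrightarrows Y$ is *piecewise linear* if its graph is a finite union of polyhedra. Given such an $F$ and a polyhedron $\Gamma\subset X$, consider
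$$
C\text{-}\min F(x)\quad\text{subject to } x\in\Gamma. \tag{1.1}
$$
The sets of weak-Pareto optimal values and weak-Pareto solutions are
$$
V_w=F(\Gamma)\setminus(F(\Gamma)+\operatorname{int}C),\qquad S_w=\Gamma\cap F^{-1}(V_w).
$$
We always assume $S_w\neq\emptyset$. Writing $d$ for the infimum of distances between points of two sets, define
$$
\rho(x)=d(V_w,F(x))+d(x,\Gamma),
$$
$$
\tau(r)=\inf\{\tau>0:\ d(x,S_w)\le\tau\rho(x)\text{ whenever }\|x\|\le r\}.
$$
Problem (1.1) has the *global weak sharp minimum property* if $\tau(\cdot)$ is bounded. An obvious necessary condition is
$$
\lim_{d(x,S_w)\to\infty}\rho(x)=\infty, \tag{1.2}
$$
which means that $d(\cdot,S_w)$ is bounded on each sublevel set of $\rho$.

Zheng and Ng [21] showed that (1.2) is also sufficient if $F(\Gamma)+C$ is convex or $C$ is polyhedral. For polyhedral $C$ they obtained the analogous criterion for the smaller residual
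$$
\rho_C(x)=d(V_w,F(x)+C)+d(x,\Gamma).
$$
Earlier global results for linear and cone-convex problems appear in [3, 20, 22]. More recently, Hu, Yang, and Zheng [8] studied uniform weak sharp minima for general orders, through a reduction to the natural order that requires an additional assumption. Hölder-type global estimates for polynomial and semialgebraic problems are given in [9, 17].

Each of the two hypotheses in [21] makes $V_w$ a finite union of polyhedra. We drop both. Our main result concerns the second-order cone
$$
L^n=\{(\xi,t)\in\mathbb R^{n-1}\times\mathbb R:\ \|\xi\|\le t\},\qquad n\ge3.
$$
Put
$$
\nu=\max\{1,n-3\},\qquad \gamma=2^{-\nu},\qquad \theta=1-\gamma.
$$
We prove that, for $C=L^n$, condition (1.2) implies
$$
d(x,S_w)\le c(1+\|x\|)^{\theta}\rho(x)\quad\forall x\in X \tag{1.3}
$$
for some $c>0$. We also construct, for every $n\geq3$, a problem satisfying (1.2) for which $\tau(r)$ has exact order $r^\theta$. The optimal exponents for $n=3,4,5,6,\dots$ are thus
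$$
\tfrac12,\quad \tfrac12,\quad \tfrac34,\quad \tfrac78,\quad\dots.
$$
We then show that each of the two criteria of [21] fails for every nonpolyhedral cone with nonempty interior, in every Banach space. For a suitable cone in $\mathbb R^3$, the function $\tau(r)$ can exceed any prescribed $o(r)$ function even under (1.2).

Several known ideas enter the proofs. The descent step uses an elementary property of complements of convex sets, familiar from reverse convex programming [6] and from constraint qualifications for concave inequalities [1]. Lemma 3.2 uses facial reduction [2] in the manner of Sturm [19] and Luo and Sturm [13], together with the partial polyhedrality of [12]. The usual count allows one square root for each second-order cone in a system. Here the number of cones is arbitrary, and we need the exact count in terms of $n$. Repeated squaring, which occurs in Lemma 3.3 and in our main example, also underlies Sturm's example [19] and Khachiyan's example (see [16]).

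Section 2 collects auxiliary facts. Section 3 establishes estimates for sums of polyhedra and $L^n$. Section 4 proves (1.3) and gives the lower bounds.

## 2. Preliminaries

The letter $c$ denotes positive constants that depend only on the fixed data and may change from line to line. The dual cone of $K$ is $K^+$. The space $\mathbb R^n$ carries the Euclidean norm.

The first lemma is standard; see [7] and [21, Lemmas 2.2, 2.4, and 2.5].

**Lemma 2.1.** *The following statements hold in Banach spaces.*

(i) *Given continuous linear functionals $a_1^*,\dots,a_m^*$, there is $c$ such that every nonempty set $Q=\{z:\langle a_i^*,z\rangle\le b_i,\ 1\le i\le m\}$ satisfies*
$$
d(z,Q)\le c\max_i\,(\langle a_i^*,z\rangle-b_i)_+\quad\forall z.
$$

(ii) *The projection of a polyhedron in a product onto either factor is a polyhedron. Disjoint polyhedra are at positive distance.*

We refer to (i) as Hoffman's bound. It shows that the distance to a nonempty intersection of finitely many fixed polyhedra is at most a constant times the largest of the individual distances. It also shows that, for a fixed polyhedron $Q$ and a fixed vector $u$,
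$$
q\in Q+\mathbb Ru\ \Longrightarrow\ q+\lambda u\in Q\ \text{ for some }|\lambda|\le c(1+\|q\|). \tag{2.1}
$$

If $U$ is open and convex, every point strictly between a point of $U$ and a point of $\operatorname{cl}U$ belongs to $U$. Hence
$$
v\notin U,\quad z\in\operatorname{cl}U,\quad s\ge0\quad\Longrightarrow\quad v+s(v-z)\notin U. \tag{2.2}
$$
The next lemma will let us handle multifunctions with unbounded values.

**Lemma 2.2.** *Let $W=\mathbb R^d\setminus\bigcup_{j=1}^mU_j$, where each $U_j$ is open and convex, and let $A$ be a matrix with $d$ columns. There is $c$ such that every nonempty set $\{v\in W:Av\le b\}$ contains a point of norm at most $c(1+\|b\|)$.*

*Proof.* Otherwise there are right-hand sides $b_k$ and corresponding least-norm points $v_k$ with $\|v_k\|/(1+\|b_k\|)\to\infty$. Pass to a subsequence along which $v_k/\|v_k\|\to u$, the set of active rows of $A$ is constant, and $I=\{j:v_k\in\operatorname{cl}U_j\}$ is constant.

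Each active row annihilates $u$. For $j\in I$, the vector $u$ is a recession direction of $\operatorname{cl}U_j$, so $v_k+u\in\operatorname{cl}U_j$. By (2.2), $v_k-su$ is feasible for small $s>0$. For large $k$ this contradicts the minimality of $\|v_k\|$. ∎

The following results are needed only for Theorem 4.3.

**Lemma 2.3.**

(i) (Klee [10]) *A finite-dimensional compact convex set that is not a polytope has a two-dimensional affine section that is not a polygon.*

(ii) (Lindenstrauss [11]) *The unit ball of an infinite-dimensional dual Banach space has a section by a finite-dimensional subspace that is not a polytope.*

(iii) (Dixmier–Ng [15]) *A normed space whose closed unit ball is compact in some Hausdorff locally convex topology is isometric to a dual Banach space.*

## 3. Error bounds for sums of polyhedra and the second-order cone

Throughout this section, $n\ge3$, $L=L^n$, and $e=(0,1)\in\operatorname{int}L$. Recall that $L^+=L$.

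**Lemma 3.1.** *Let $Q\subset\mathbb R^n$ be a nonempty polyhedron with recession cone $R$, and let $U=Q+\operatorname{int}L$.*

(i) *If $R\cap(-L)\ne\{0\}$, then $U$ is an open half-space or $\mathbb R^n$.*

(ii) *If $R\cap(-L)=\{0\}$, then $\|q\|+\|l\|\le c(1+\|q+l\|)$ for all $q\in Q$ and $l\in L$. In particular, $\operatorname{cl}U=Q+L$.*

(iii) *The intersection of $\operatorname{cl}U$ with any supporting hyperplane is a polyhedron.*

(iv) *For each $\delta>0$ there is $c$ such that every $z\in\delta e+U$ belongs to $q+\operatorname{int}L$ for some $q\in Q$ with $\|q\|\le c(1+\|z\|)^2$.*

*Proof.* Write $[(\xi,t),(\xi',t')]=tt'-\langle\xi,\xi'\rangle$. Let $\ell$ be a nonzero boundary point of $L$. Since $[y+\lambda\ell,y+\lambda\ell]\ge2\lambda[y,\ell]-\|y\|^2$, we have
$$
[y,\ell]>0,\quad \lambda>\frac{\|y\|^2}{2[y,\ell]}\quad\Longrightarrow\quad y+\lambda\ell\in\operatorname{int}L. \tag{3.1}
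$$
Thus $\operatorname{int}L-\mathbb R_+\ell=\{y:[y,\ell]>0\}$. For $\ell\in\operatorname{int}L$, the left-hand side is $\mathbb R^n$. This proves (i).

If the estimate in (ii) failed, normalizing a violating sequence would give a nonzero element of $R\cap(-L)$.

Statement (iii) is clear in case (i). In case (ii), the intersection is the sum of a face of $Q$ and a proper face of $L$, and the latter is a ray or $\{0\}$.

Statement (iv) is immediate in case (ii). Suppose therefore that $-\ell\in R$ with $\ell\in L\setminus\{0\}$. If $\ell\in\operatorname{int}L$, fix $q_0\in Q$ and take $q=q_0-c(1+\|z\|)\ell$. If $\ell$ is a boundary point, the linear system
$$
q'\in Q,\qquad [z-q',\ell]\ge\delta[e,\ell]
$$
is consistent. By Hoffman's bound it has a solution with $\|q'\|\le c(1+\|z\|)$. By (3.1), we may take $q=q'-c(1+\|z\|)^2\ell$. ∎

The exponent $\gamma$ now appears in two ways. The first is as a Hölder exponent for recession cones.

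**Lemma 3.2.** *Let $K_0,R_1,\dots,R_m$ be polyhedral cones in $\mathbb R^n$. Put $K_j=\operatorname{cl}(R_j+L)$ for $j\ge1$, and $K=\bigcap_{j=0}^mK_j$. Then*
$$
d(y,K)\le c\|y\|^\theta\Big(\max_{0\le j\le m}d(y,K_j)\Big)^\gamma\quad\forall y\in\mathbb R^n.
$$

*Proof.* By Lemma 3.1(i) and Hoffman's bound, each $K_j$ with $R_j\cap(-L)\ne\{0\}$ can be absorbed into $K_0$. We may therefore assume that Lemma 3.1(ii) applies to all $R_j$.

Fix $j\geq1$ and a nonzero $\zeta\in K_j^+=R_j^+\cap L$. The cone
$$
K_j\cap\zeta^\perp=(R_j\cap\zeta^\perp)+(L\cap\zeta^\perp)
$$
is polyhedral. If $\|y\|=1$ and $d(y,K_j)+|\langle\zeta,y\rangle|\le\varepsilon\le1$, then
$$
d(y,K_j\cap\zeta^\perp)\le
\begin{cases}c\varepsilon,&\zeta\in\operatorname{int}L,\\ c\sqrt\varepsilon,&\text{in general.}\end{cases} \tag{3.2}
$$
To see this, write the projection of $y$ onto $K_j$ as $q+l$, with $q\in R_j$, $l\in L$, and $\|l\|\le c$. Both $\langle\zeta,q\rangle$ and $\langle\zeta,l\rangle$ lie in $[0,c\varepsilon]$. Hoffman's bound gives $d(q,R_j\cap\zeta^\perp)\le c\varepsilon$. If $\zeta\in\operatorname{int}L$, then $\|l\|\le c\varepsilon$. Otherwise normalize $\zeta=(-a,1)$ with $\|a\|=1$, and write $l=(\xi,t)$. Then $t(a,1)\in L\cap\zeta^\perp$ and $\|\xi-ta\|^2\le2t\langle\zeta,l\rangle$. This proves (3.2).

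Suppose the lemma is false. By homogeneity, there are unit vectors $y_k$ with
$$
d(y_k,K)/\varepsilon_k^\gamma\to\infty,\qquad \varepsilon_k:=\max_jd(y_k,K_j)>0. \tag{3.3}
$$
Then $\varepsilon_k\to0$, and we may assume $y_k\to u\in K$. For $0\le i\le\nu$, put
$$
\varepsilon_{k,i}=\varepsilon_k^{2^{-i}},\qquad Z_i=\{z:\langle z,y_k\rangle=O(\varepsilon_{k,i})\},
$$
and let $Z_{-1}=\{0\}$. These sets form an increasing chain of subspaces of $u^\perp$.

*Step 1: every inclusion in the chain is strict.* Fix $0\le i\le\nu$, and let
$$
J=\{j\ge1:K_j^+\cap Z_{i-1}\ne\{0\}\},\qquad J'=\{1,\dots,m\}\setminus J.
$$
For $j\in J$, choose a nonzero $\zeta_j\in K_j^+\cap Z_{i-1}$ and put $E_j=K_j\cap\zeta_j^\perp$. By (3.2), $d(y_k,E_j)=O(\varepsilon_{k,i})$. By Hoffman's bound, the same estimate holds for the polyhedral cone $P=K_0\cap\bigcap_{j\in J}E_j$.

No $p\in P$ belongs to $\operatorname{int}K_j$ for all $j\in J'$. Otherwise, adding $c\varepsilon_{k,i}p$ to the projection of $y_k$ onto $P$ would give a point of $K$, contrary to (3.3). In particular $J'\neq\emptyset$.

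Separate the diagonal copy of $P$ from $\prod_{j\in J'}\operatorname{int}K_j$, and use $P^+=K_0^++\sum_{j\in J}E_j^+$. We obtain
$$
\sum_{j=0}^mz_j=0,\qquad z_j\in E_j^+\ (j\in J),\qquad z_j\in K_j^+\ (j\in J'\cup\{0\}), \tag{3.4}
$$
with $z_{j_*}\ne0$ for some $j_*\in J'$. The numbers $\langle z_j,y_k\rangle$ are at least $-c\varepsilon_{k,i}$ and sum to zero. Hence all $z_j$ belong to $Z_i$. By the definition of $J'$,
$$
z_{j_*}\in (L\cap Z_i)\setminus Z_{i-1}.
$$

*Step 2: $\dim Z_1\ge3$.* Otherwise Step 1 gives $\dim Z_1=2$ and $Z_0=\mathbb R\zeta$ for some $\zeta\in L\setminus\{0\}$. Consider (3.4) for $i=1$. Here $E_j=K_j\cap\zeta^\perp$ for all $j\in J$.

If $\zeta\in\operatorname{int}L$, then $d(y_k,E_j)=O(\varepsilon_k)$ by (3.2). The argument following (3.4) then gives $z_{j_*}\in Z_0$, a contradiction.

If $\zeta\notin\operatorname{int}L$, choose a nonzero $\ell\in L\cap\zeta^\perp$. It belongs to every $E_j$ and to every $K_j$ with $j\ge1$. Thus $\langle z_j,\ell\rangle\ge0$ for $j\ge1$. The inequality is strict for $j_*$, because $z_{j_*}\in L\setminus\mathbb R\zeta$. Hence $\langle z_0,\ell\rangle<0$, and for some $\beta>0$,
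$$
z_0+\beta z_{j_*}\in Z_1\cap\ell^\perp=Z_0.
$$
Both $\langle z_0,y_k\rangle$ and $\langle z_{j_*},y_k\rangle$ are at least $-c\varepsilon_k$. It follows again that $z_{j_*}\in Z_0$, a contradiction.

The two steps give $\dim Z_\nu\ge\nu+2$. For $n=3$ this is impossible, since $Z_\nu\subset u^\perp$. For $n\ge4$ it gives $Z_\nu=u^\perp$, so that
$$
d(y_k,K)\le d(y_k,\mathbb R_+u)=O(\varepsilon_k^\gamma).
$$
This contradicts (3.3). ∎

The same exponent limits how slowly an unbounded affine function can grow.

**Lemma 3.3.** *Let $Q_0,\dots,Q_m$ be nonempty polyhedra in $\mathbb R^n$, and put $U_j=Q_j+\operatorname{int}L$ for $j\ge1$. Suppose that an affine function $\phi$ is unbounded above on $D=Q_0\cap\bigcap_{j=1}^m\operatorname{cl}U_j$. Then there is $c$ such that, for every $t\ge1$, some $z\in D$ satisfies*
$$
\phi(z)\ge t,\qquad \|z\|\le ct^{1/\gamma}.
$$

*Proof.* We may take $\phi$ linear. If $D\cap U_j=\emptyset$, separation places $D$ in a supporting hyperplane of $\operatorname{cl}U_j$. By Lemma 3.1(iii), we can intersect $Q_0$ with the corresponding face and discard the index $j$ without changing $D$.

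After these reductions, averaging yields a point $z_0$ of
$$
\Omega=Q_0\cap\bigcap_jU_j. \tag{3.5}
$$
Since $(D+z_0)/2\subset\Omega$, the function $\phi$ is unbounded above on $\Omega$.

Say that $\Omega$ *has order $p$* if, for all $t\ge1$, it contains a point $z$ with $\phi(z)\ge t$ and $\|z\|\le ct^p$. Order $p$ implies every larger order. We show that every set of the form (3.5) on which $\phi$ is unbounded above has order $2^\nu$.

Call $u\ne0$ a *flat direction* if $\phi(u)=0$ and $u$ is a recession direction of $Q_0$ and of each $U_j$. In that case
$$
\Omega+\mathbb Ru=(Q_0+\mathbb Ru)\cap\bigcap_j(U_j+\mathbb Ru),
$$
which again has the form (3.5). We record four facts.

(a) *Either $\Omega$ has order $1$, or it has a flat direction.* Choose $z_k\in\Omega$ with $\phi(z_k)\to\infty$ and $z_k/\|z_k\|\to u$. Then $u$ is a common recession direction and $\phi(u)\ge0$. If $\phi(u)>0$, the order is $1$.

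(b) *If every $\operatorname{cl}U_j$ is a polyhedron, then $\Omega$ has order $1$.* Indeed, a polyhedron on which $\phi$ is unbounded above has a recession direction on which $\phi$ is positive.

(c) *If $u$ is flat and $\Omega+\mathbb Ru$ has order $p$, then $\Omega$ has order $2p$.* Fix $z_0\in\Omega$ and $\delta>0$ with $z_0-2\delta e\in U_j$ for all $j$. For $z\in\Omega+\mathbb Ru$, the point $\bar z=(z+z_0)/2$ belongs to $Q_0+\mathbb Ru$ and to each $\delta e+U_j+\mathbb Ru$. Apply Lemma 3.1(iv) to $Q_j+\mathbb Ru$, and then apply (2.1). This gives numbers $\lambda_j$ with $|\lambda_j|\le c(1+\|z\|)^2$ such that
$$
\bar z+\lambda_0u\in Q_0,\qquad \bar z+\lambda_ju\in U_j\quad(j\ge1).
$$
The point $\bar z+(\max_j\lambda_j)u$ belongs to $\Omega$, and its $\phi$-value is $(\phi(z)+\phi(z_0))/2$.

(d) *If there is a flat direction in $L\cup(-L)$, then $\Omega$ has order $2$.* This follows from Lemma 3.1(i), (b), and (c).

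By (a) and (d), it remains to consider a flat direction $u\notin L\cup(-L)$. A linear automorphism of $L$ takes $u$ to a multiple of the first coordinate vector, and deleting that coordinate maps $L^n$ onto $L^{n-1}$. Thus $\Omega'=\Omega+\mathbb Ru$ is the product of a line and a set of the form (3.5) in dimension $n-1$.

For $n=3$, the cone $L^2$ is polyhedral, and (b) and (c) give order $2$. For $n\ge5$, (c) is the required induction step. It remains to prove order $2$ when $n=4$.

Let $n=4$. By (c), we are done if $\Omega'$ has order $1$. By (a), applied in dimension three, we may therefore assume that $\Omega'$ has a flat direction $u'$ independent of $u$. Put $H=\operatorname{span}\{u,u'\}$, and let $R_j$ be the recession cone of $Q_j$.

Suppose first that $H\cap L=\{0\}$. Then $L+H$ is closed. It is polyhedral, because $H$ has codimension two. The function $\phi$ is unbounded above on the polyhedron
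$$
(Q_0+H)\cap\bigcap_j(Q_j+L+H).
$$
Hence some $h$ with $\phi(h)>0$ belongs to $R_0+H$ and to each $R_j+L+H$. For large $\mu$, the vector $h+\mu u'$ is a recession direction of $Q_0+\mathbb Ru$ and of each $U_j+\mathbb Ru$. So $\Omega'$ has order $1$.

Suppose next that $\ell=\alpha u+\beta u'\in L\setminus\{0\}$. Necessarily $\beta\ne0$. If $\beta<0$, both $\ell$ and $-\ell$ are recession directions of every $U_j+\mathbb Ru$. Then $\Omega'$ has order $1$ by Lemma 3.1(i) and (b). If $\beta>0$, then $\ell$ is a flat direction of
$$
\widetilde\Omega=(Q_0+\mathbb Ru)\cap\bigcap_jU_j\supset\Omega.
$$
By (d), $\widetilde\Omega$ has order $2$. By (2.1), each $z\in\widetilde\Omega$ satisfies $z+\lambda u\in\Omega$ for some $0\le\lambda\le c(1+\|z\|)$. Thus $\Omega$ has order $2$. ∎

We now transfer these two estimates for intersections of convex sets to the complement of their union.

**Theorem 3.1.** *Let $A\subset\mathbb R^n$ be a finite union of polyhedra, let $V=A\setminus(A+\operatorname{int}L)$, and let $Q$ be a nonempty polyhedron. There are $c,\kappa,M>0$ with the following property. For each $v\in V$ there is $v'\in V$ such that*
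$$
\|v'-v\|\le c(1+\|v\|)^\theta d(v,Q),\qquad d(v',Q)\le M,
$$
*and such that $v'\in Q$ if $d(v,Q)<\kappa$.*

*Proof.* Write $A=\bigcup_{j=1}^mQ_j$, with $Q_j$ a nonempty polyhedron having recession cone $R_j$, and put $U_j=Q_j+\operatorname{int}L$. Let $\phi\geq0$ be the largest violation of the inequalities defining $Q$. By Hoffman's bound, $\phi$ and $d(\cdot,Q)$ are bounded by constant multiples of each other, so we may work with $\phi$.

Cut $A$ into finitely many polyhedra on which $\phi$ is affine, and let $Q_0$ be one of them. It suffices to prove the assertion for $v,v'$ in the closed set
$$
T=Q_0\setminus\bigcup_{j=1}^mU_j.
$$
We may assume that $T$ contains a point $v_0$.

Consider the finitely many nonempty sets
$$
D=\Phi\cap\bigcap_{j\in I}\operatorname{cl}U_j,\qquad \Phi\text{ a face of }Q_0,\quad I\subset\{1,\dots,m\}.
$$
Choose $M\ge\max\{1,\phi(v_0)\}$ larger than all the finite values of $\sup_D\phi$. Choose $\eta\in(0,1]$ with $2\eta$ smaller than all the positive values of $\sup_D\phi$.

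Suppose that $\phi$ takes a value $t\in(0,\eta)\cup(M,\infty)$ on such a set $D$, and put $\bar t=\max\{1,t\}$. Then there is $z\in D$ with
$$
\phi(z)-t\ge\eta\bar t,\qquad \|z\|\le c\,\bar t^{\,1/\gamma}. \tag{3.6}
$$
For $t<\eta$, use a fixed point of $D$ at which $\phi\ge2\eta$. For $t>M$, the function $\phi$ is unbounded on $D$, and we apply Lemma 3.3 at level $2t$.

Let $\Lambda\ge1$ be a constant to be chosen below. Fix $v\in T$ and put $r=1+\|v\|$. If $\Lambda\phi(v)\ge r^\gamma$, take $v'=v_0$. Then
$$
\|v'-v\|\le cr\le c\Lambda r^\theta\phi(v),\qquad \phi(v')\le M.
$$
Otherwise let $v'$ minimize
$$
y\longmapsto\phi(y)+\frac{\|y-v\|}{\Lambda r^\theta} \tag{3.7}
$$
over $T$. Comparison with $v$ gives
$$
\|v'-v\|\le\Lambda r^\theta\phi(v)\le r,\qquad t:=\phi(v')\le\phi(v)\le r^\gamma.
$$
We claim that $t\notin(0,\eta)\cup(M,\infty)$ if $\Lambda$ is large enough. This will prove the theorem, because then $\phi(v')\le M$ always, and $\phi(v')=0$ whenever $\phi(v)<\min\{\eta,1/\Lambda\}$.

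Suppose that $t\in(0,\eta)\cup(M,\infty)$. Let $\Phi$ be the face of $Q_0$ containing $v'$ in its relative interior, and let $I=\{j:v'\in\operatorname{cl}U_j\}$. The corresponding $D$ contains $v'$, so it contains a point $z$ satisfying (3.6).

Every polyhedron is the sum of a polytope and its recession cone. Hence $v'$ is within distance $c$ of the recession cone of $\Phi$ and of each $\operatorname{cl}(R_j+L)$, $j\in I$. Since $\|v'\|\le2r$, Lemma 3.2 gives a vector $h$ in all these cones with $\|v'-h\|\le cr^\theta$.

Put $z'=z+h\in D$. As $\phi$ is bounded below on $\Phi$, we have $\phi(z')\ge\phi(z)$. Moreover, $\bar t\le r^\gamma$ implies $\bar t^{\,1/\gamma}\le\bar t\,r^\theta$. Therefore
$$
\phi(z')-\phi(v')\ge\eta\bar t,\qquad \|z'-v'\|\le c_1\bar t\,r^\theta,
$$
where $c_1$ is independent of $v$ and $\Lambda$.

For small $s>0$, the point $v'+s(v'-z')$ remains in $\Phi$. It avoids $U_j$ for $j\in I$ by (2.2), and for $j\notin I$ by continuity. So it belongs to $T$. Moving from $v'$ to this point changes (3.7) by at most
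$$
s\bar t\,(-\eta+c_1/\Lambda).
$$
For $\Lambda>c_1/\eta$, this contradicts minimality. ∎

## 4. Weak sharp minima

We return to (1.1), with $F$ piecewise linear, $\Gamma$ a polyhedron, and $S_w\ne\emptyset$. We begin with the upper bound.

**Theorem 4.1.** *Let $Y=\mathbb R^n$ and $C=L^n$, where $n\ge3$.*

(i) *There are $c,\kappa>0$ such that $d(x,S_w)\le c(1+\|x\|)^\theta\rho(x)$ whenever $\rho(x)<\kappa$.*

(ii) *If (1.2) holds, then (1.3) holds. In particular, $\tau(r)=O(r^\theta)$ as $r\to\infty$.*

*Proof.* Write the graph of $F$ as a finite union of nonempty polyhedra $P_i$. Let $J$ be the set of indices for which $P_i$ meets $\Gamma\times Y$.

For $i\in J$, put $\Gamma_i=\Gamma$. For $i\notin J$, increase the right-hand sides of the inequalities defining $\Gamma$ to obtain a polyhedron $\Gamma_i$ such that $P_i$ meets $\Gamma_i\times Y$. Let $P_i'=P_i\cap(\Gamma_i\times Y)$, and let $Q_i$ be its projection onto $Y$. Then $F(\Gamma)=\bigcup_{i\in J}Q_i$.

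By Lemma 2.1, the function $d(\cdot,\Gamma)$ is bounded on each $\Gamma_i$. Also, for some $\delta>0$,
$$
d(x,\Gamma)\ge\delta\quad\text{whenever }(x,y)\in P_i\text{ and }i\notin J. \tag{4.1}
$$

Fix $x$ and $t>\rho(x)$, and put $r=1+\|x\|$. We prove that $d(x,S_w)\le cr^\theta t$ if $t$ is below a fixed threshold or (1.2) holds. Both assertions then follow by letting $t\downarrow\rho(x)$. Since $d(x,S_w)\le cr$, we may assume $t<r$.

There are indices $i$ and $l\in J$, and points $y,v$, such that
$$
(x,y)\in P_i,\qquad v\in Q_l,\qquad \|y-v\|_\infty\le t,\qquad v\notin\bigcup_{j\in J}(Q_j+\operatorname{int}L).
$$
The first three conditions form a linear system in $(y,v)$, with a fixed matrix and a right-hand side of norm at most $cr$. By Lemma 2.2 in $\mathbb R^{2n}$, we may choose the pair so that $\|v\|\le cr$. Note that $v\in V_w$.

Since $d(x,\Gamma)<t$, Hoffman's bound gives $(x_1,y_1)\in P_i'$ within distance $ct$ of $(x,y)$. In particular, $d(v,Q_i)\le ct$. Apply Theorem 3.1 with $A=F(\Gamma)$ and $Q=Q_i$. We obtain $v'\in V_w$ with
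$$
\|v'-v\|\le cr^\theta t,\qquad d(v',Q_i)\le M,
$$
and with $v'\in Q_i$ if $t$ is below a fixed threshold.

Let $y'$ be the projection of $v'$ onto $Q_i$. Then $\|y'-y_1\|\le\|v'-y_1\|\le cr^\theta t$. Another application of Hoffman's bound gives $x'$ with
$$
(x',y')\in P_i',\qquad \|x'-x\|\le cr^\theta t.
$$

For a suitable $\kappa>0$, the inequality $t<\kappa$ implies both $y'=v'$ and, by (4.1), $i\in J$. In this case $x'\in S_w$, as required.

For arbitrary $t$, we have $\rho(x')\le M+d(x',\Gamma)\le c$. Under (1.2), it follows that $d(x',S_w)\le c$. When $t\ge\kappa$, this gives
$$
d(x,S_w)\le cr^\theta t+c\le c'r^\theta t.
$$
This proves both assertions. ∎

For the lower bounds, we first put an arbitrary nonpolyhedral cone in $\mathbb R^3$ into a convenient position. The argument is in the spirit of the characterizations of polyhedrality by Mirkil [14] and Klee [10].

**Lemma 4.1.** *Let $C\subset\mathbb R^3$ be a nonpolyhedral closed convex cone with nonempty interior. There are linear coordinates $(a,b,t)$ in which*
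$$
C\subset\{t\ge0\},\qquad (0,1,0)\in C,\qquad (0,0,1),\ (1,0,1)\in\operatorname{int}C, \tag{4.2}
$$
*and in which $w(b)=\sup\{a:(a,b,1)\in C\}$ is finite, concave, and nondecreasing on $\mathbb R_+$, with*
$$
w(b)\to\infty,\qquad w(b)/b\to0\quad\text{as }b\to\infty. \tag{4.3}
$$

*Proof.* A closed convex cone in $\mathbb R^3$ that contains a line is polyhedral. So $C$ is pointed and has a compact planar base $B$ that is not a polygon. Choose distinct extreme points $p_i\to p$ of $B$, with $p_i\neq p$ and
$$
v_i:=(p_i-p)/\|p_i-p\|\to v.
$$
At most two of them lie on the line $p+\mathbb Rv$. We may therefore assume that they all lie strictly on one side of it.

The ray $p+(0,\infty)v$ misses $B$. Indeed, if $p+\varepsilon v\in B$, then for large $i$ the point $p_i$ is interior to the triangle with vertices $p$, $p+\varepsilon v$, and $p_1$.

The whole line misses the relative interior of $B$. Otherwise $p-\varepsilon v_i$ would be a relative interior point for some $\varepsilon\geq0$ and large $i$. Then $p$ would be one too, which the preceding paragraph excludes.

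Take $o$ in the relative interior of $B$, and rescale $v$ so that $o+v$ is also there. In the basis $v,p,o$, conditions (4.2) hold. Concavity and monotonicity of $w$ follow from convexity of $C$ and $(0,1,0)\in C$.

The cone contains no point $(a,b,0)$ with $a>0$. Since it is closed, normalization shows that $w$ is finite and that $w(b)/b\to0$. Finally, for large $i$,
$$
p_i=(a_i,1-t_i,t_i),\qquad a_i,t_i>0,\qquad t_i\to0,\qquad t_i/a_i\to0.
$$
Thus $w((1-t_i)/t_i)\ge a_i/t_i\to\infty$. ∎

In these coordinates, a single objective works for every such cone. We use the Euclidean norm of the new coordinates, since a change of norm affects only constants.

**Lemma 4.2.** *Let $C$ and $w$ have the properties in Lemma 4.1. Let $X=\Gamma=\mathbb R^2$ and*
$$
F(x_1,x_2)=(a,b,\min\{1,a+b\}),\qquad a=(x_1)_+,\quad b=|x_2|+(-x_1)_+.
$$
*Then the following statements hold.*

(i) *Condition (1.2) is satisfied.*

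(ii) *$\tau(r)\ge r/w(r)$ for all $r>0$.*

(iii) *There are points $x$ with $1/2\le d(x,S_w)\le1$ at which $\rho_C(x)$ is arbitrarily small.*

*Proof.* The range of $F$ is the union of the triangle with vertices $0$, $(1,0,1)$, $(0,1,1)$ and the set
$$
\{(a,b,1):a,b\ge0,\ a+b\ge1\}.
$$
All nonzero points of the triangle lie in $\operatorname{int}C$. Since $\operatorname{int}C\subset\{t>0\}$, a point with $t=1$ strictly dominates no point of the range. Hence $V_w=F(\mathbb R^2)\setminus\operatorname{int}C$.

For $a,b\ge0$, we have $(a,b,1)\in\operatorname{int}C$ exactly when $a<w(b)$. Since $w(0)>1$, it follows that
$$
V_w=\{0\}\cup\{(a,b,1):b\ge0,\ a\ge w(b)\},
$$
$$
S_w=\{0\}\cup\{x:x_1\ge w(|x_2|)\}.
$$

For $x_1\ge0$, these formulas give $d(x,S_w)\le\rho(x)$. For $x_1<0$, the first two coordinates of $F(x)$ are $0$ and $|x_1|+|x_2|$. Since $w(b)\to\infty$, a bound on $\rho(x)$ then gives a bound on $\|x\|$. This proves (i).

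At $x=(-r,0)$ we have $d(x,S_w)=r$. If $r\geq1$, comparison with $(w(r),r,1)\in V_w$ gives $\rho(x)\le w(r)$, so $\tau(r)\geq r/w(r)$. If $r<1$, comparison with $0\in V_w$ gives $\tau(r)\geq1/\sqrt2$. We rescale the basis vector $v$ in Lemma 4.1, if necessary, so that $w(0)\geq2$, and retain this normalization for (ii) and below. Then $r/w(r)\le 1/2$ for $r<1$, and (ii) follows.

For (iii), let $\sigma_b$ be a supergradient of $w$ at $b>0$, and put $h_b=w(b)-b\sigma_b$. We have $0\le\sigma_b\le w(b)/b\to0$. For every fixed $b_0\geq0$,
$$
h_b\ge w(b_0)-b_0\sigma_b.
$$
Hence $h_b\to\infty$.

For large $b$, put $x^b=(w(b)-1,b)$ and $\varepsilon=1/h_b$. The vector $\varepsilon(w(b),b,1)$ belongs to $C$, and
$$
F(x^b)+\varepsilon(w(b),b,1)=\big(w(b)+\varepsilon b\sigma_b,\ (1+\varepsilon)b,\ 1+\varepsilon\big).
$$
By concavity, the first coordinate is at least $w((1+\varepsilon)b)$. This point is therefore within $\varepsilon$ of $V_w$, so $\rho_C(x^b)\to0$. Finally, $w(b)-w(b-1/2)\to0$, and the formula for $S_w$ gives $1/2\le d(x^b,S_w)\le1$ for large $b$. ∎

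We can now show that the exponent in Theorem 4.1(ii) is attained in every dimension.

**Theorem 4.2.** *For every $n\ge3$, there is a continuous piecewise linear map $F:\mathbb R^{n-1}\to\mathbb R^n$ such that (1.1), with $\Gamma=\mathbb R^{n-1}$ and $C=L^n$, satisfies (1.2) and*
$$
0<\liminf_{r\to\infty}\frac{\tau(r)}{r^\theta}\le\limsup_{r\to\infty}\frac{\tau(r)}{r^\theta}<\infty.
$$
*For $n\ge4$, one can also arrange that $d(x,S_w)\le\rho(x)+2$ for all $x$.*

*Proof.* Once (1.2) is verified, the upper estimate follows from Theorem 4.1.

The cone $L^3$ is linearly isomorphic to
$$
\{(a,b,t):a^2\le4t(b+t),\ t\ge0,\ b+t\ge0\}.
$$
Here $w(b)=2\sqrt{b+1}$, so Lemma 4.2 settles the case $n=3$.

Let $n\ge4$, so that $n-1=\nu+2$. Write points of $\mathbb R^{n-1}$ as $y=(y_0,\dots,y_\nu,s)$, and define
$$
f_j(y)=\frac{y_{j-1}+s}{2}-|y_{j-1}-s|-|y_j|\qquad(1\le j\le\nu),
$$
$$
f=\max\{0,f_1,\dots,f_\nu\},\qquad G(y)=(y,-f(y)).
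$$
Let $\Psi:\mathbb R^{n-1}\to\mathbb R^{n-1}$ replace the coordinate $x_0$ by
$$
\chi(x_0)=
\begin{cases}
x_0+2,&x_0\le-1,\\
1,&-1\le x_0\le1,\\
x_0,&x_0\ge1,
\end{cases}
$$
and leave the other coordinates unchanged. Our objective is $F=G\circ\Psi$. Since $\Psi$ is onto, $F$ and $G$ have the same range.

Suppose that $s>0$ and $0\le y_i\le s/3$ for $0\le i\le\nu$. Then $f(y)=0$. We claim that
$$
G(y)\in V_w\quad\Longleftrightarrow\quad y_j^2\ge2sy_{j-1}\ \text{ for }1\le j\le\nu. \tag{4.4}
$$
The point $G(y)$ is strictly dominated exactly when
$$
f_j(y')>\|y-y'\|\quad\text{for some }j\text{ and }y'. \tag{4.5}
$$
We use the identity
$$
(y_{j-1}-\lambda)^2+y_j^2+(s-\lambda)^2-\lambda^2
=(\lambda-y_{j-1}-s)^2+y_j^2-2sy_{j-1}. \tag{4.6}
$$

If $y_j^2<2sy_{j-1}$, put $\lambda=y_{j-1}+s$. Obtain $y'$ from $y$ by replacing $(y_{j-1},y_j,s)$ with $(\lambda,0,\lambda)$. By (4.6), $f_j(y')=\lambda>\|y-y'\|$.

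Conversely, suppose that (4.5) holds, and put $\lambda=(y'_{j-1}+s')/2$. Obtain $y''$ from $y'$ by replacing the same three coordinates with $(\lambda,0,\lambda)$. Then
$$
\|y'-y''\|\le|y'_{j-1}-s'|+|y'_j|=\lambda-f_j(y').
$$
Hence $\|y-y''\|<\lambda$, and (4.6) gives $y_j^2<2sy_{j-1}$. This proves (4.4).

For large $r$, define
$$
\alpha=(1-3r^{-\theta})^{2^\nu},\qquad a_j=r^{1-2^{-j}}\alpha^{2^{-j}}\quad(0\le j\le\nu).
$$
Then
$$
a_0=\alpha,\qquad a_j^2=ra_{j-1}\quad(j\geq1),\qquad a_\nu=r^\theta-3.
$$
All the $a_j$ are $o(r)$, and $a_j\to\infty$ for $j\ge1$. By (4.4), $G(a_0,\dots,a_\nu,r/2)\in V_w$. In particular, $S_w\ne\emptyset$.

Put $x^r=(0,a_1,\dots,a_\nu,r/2)$. Then $\|x^r\|\le r$ and $F(x^r)=(1,a_1,\dots,a_\nu,r/2,0)$. Therefore
$$
\rho(x^r)\le1-\alpha\le3\cdot2^\nu r^{-\theta}. \tag{4.7}
$$

Suppose that $x=(x_0,\dots,x_\nu,s)\in S_w$ satisfies $\|x-x^r\|\le1$. Then $\chi(x_0)=1$, and (4.4) applies to $\Psi(x)$. Iterating its inequalities gives, for large $r$,
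$$
x_\nu\ge(2s)^\theta\ge(r-2)^\theta>r^\theta-1.
$$
But $x_\nu\le a_\nu+1=r^\theta-2$, a contradiction. Hence $d(x^r,S_w)\ge1$, and (4.7) yields
$$
\tau(r)\ge\frac{r^\theta}{3\cdot2^\nu}.
$$

Finally, $0\le\chi(x_0)-x_0\le2$. Thus, for all $x,x'$,
$$
\|x-x'\|\le\|\Psi(x)-\Psi(x')\|+2\le\|F(x)-F(x')\|+2.
$$
Taking the infimum over $x'\in S_w$ gives $d(x,S_w)\le\rho(x)+2$, and hence (1.2). ∎

*Remark.* The residuals in (4.7) tend to zero. So for $n\ge4$ the exponent in Theorem 4.1(i) is optimal as well.

The next theorem shows that the polyhedrality assumption in [21, Theorem 4.2] cannot be replaced by any weaker assumption on the cone alone, among cones with nonempty interior. Let $B_X$ denote the closed unit ball of $X$.

**Theorem 4.3.** *Let $C$ be a closed convex cone with nonempty interior in a Banach space $Y$. The following statements are equivalent. In (ii)–(iv), the problem ranges over all $X$, all piecewise linear multifunctions $F$, and all polyhedra $\Gamma$ with $S_w\ne\emptyset$, and constants may depend on the problem.*

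(i) *$C$ is polyhedral.*

(ii) *Every problem satisfying (1.2) has the global weak sharp minimum property.*

(iii) *Every problem with $\lim_{d(x,S_w)\to\infty}\rho_C(x)=\infty$ satisfies $d(\cdot,S_w)\le c\rho_C$ on $X$.*

(iv) *Every problem satisfies $d(\cdot,S_w)\le c\rho_C$ on $S_w+B_X$.*

*Proof.* That (i) implies the other statements is due to Zheng and Ng. It follows from [21, Lemma 2.7 and Theorems 3.2 and 3.3], applied to $F$ and to $F+C$ as in the proof of [21, Theorem 4.2].

Suppose that $C$ is not polyhedral, and first let $Y=\mathbb R^3$. Lemmas 4.1 and 4.2 disprove (ii) and (iv). To disprove (iii), take $F$, $S_w$, and $x^b$ from Lemma 4.2, and define
$$
\widetilde F(x,s)=
\begin{cases}
\{F(x)\},&s\ne1,\\
F(\mathbb R^2),&s=1,
\end{cases}
\qquad \widetilde\Gamma=\mathbb R^2\times[0,1].
$$
This is a piecewise linear problem with the same optimal value set. Its solution set is
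$$
\widetilde S_w=(S_w\times[0,1])\cup(\mathbb R^2\times\{1\}).
$$
Since $d(\cdot,\widetilde S_w)\le1+d(\cdot,\widetilde\Gamma)$, the hypothesis of (iii) holds. At $(x^b,0)$, the residual $\rho_C$ tends to zero while the distance to $\widetilde S_w$ is at least $1/2$. So the conclusion of (iii) fails.

Now let $Y$ be arbitrary. Fix $e\in\operatorname{int}C$ and put
$$
\Sigma=\{y^*\in C^+:\langle y^*,e\rangle=1\}.
$$
This set is convex and weak\* compact, and it generates $C^+$. By the bipolar theorem, it is not a polytope.

We claim that $\Sigma$ has a finite-dimensional affine section that is not a polytope. Only the case of infinite-dimensional $\Sigma$ needs proof. Choose affinely independent $a_1,a_2,\dots\in\Sigma$, and put
$$
a=\sum_{i\ge1}2^{-i}a_i,\qquad B=(\Sigma-a)\cap(a-\Sigma).
$$
The set $B$ is symmetric, convex, and weak\* compact. It contains every $2^{-i}(a_i-a)$, so its span is infinite dimensional. By Lemma 2.3(iii), this span, normed with unit ball $B$, is a dual Banach space. By Lemma 2.3(ii), there is a finite-dimensional subspace $E$ for which $B\cap E$ is not a polytope. Then $\Sigma\cap(a+E)$ is not a polytope either, which proves the claim.

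By Lemma 2.3(i), some two-dimensional affine section of $\Sigma$ is not a polygon. Its linear span $Z$ has dimension three, and $C^+\cap Z$ is nonpolyhedral. A basis of $Z$ defines a continuous linear surjection $\pi:Y\to\mathbb R^3$.

Put $K=\operatorname{cl}\pi(C)$. Its dual cone is isomorphic to $C^+\cap Z$, so $K$ is nonpolyhedral. Since $\pi$ is open, $\pi(\operatorname{int}C)$ is an open convex set with closure $K$. Hence $\pi(\operatorname{int}C)=\operatorname{int}K$.

Take the counterexamples already constructed for $K$, and replace each objective $F$ by the piecewise linear multifunction $\pi^{-1}\circ F$. The optimal value set becomes $\pi^{-1}(V_w)$, and the solution set is unchanged. Both residuals equal the original residuals computed in the quotient norm on $\mathbb R^3$. Thus (ii), (iii), and (iv) all fail for $C$. ∎

For $L^3$, the optimal growth under (1.2) is $\sqrt r$. Other cones in the same dimension admit no common sublinear bound.

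**Corollary 4.1.** *Let $\sigma:(0,\infty)\to(0,\infty)$ satisfy $\sigma(r)/r\to0$ as $r\to\infty$. There is a pointed closed convex cone $C\subset\mathbb R^3$ with nonempty interior for which the problem of Lemma 4.2 satisfies (1.2) and $\tau(r)\ge\sigma(r)$ for all large $r$.*

*Proof.* Choose $-1=b_2<0<b_3<b_4<\cdots$ so that the gaps $b_{i+1}-b_i$ increase to infinity and
$$
r/\sigma(r)\ge i+1\quad\text{whenever } i\ge3\text{ and }r\ge b_i.
$$
Let $w$ interpolate the values $w(b_i)=i$ linearly. Then $w$ is concave and increasing, satisfies (4.3), and has $w(0)\geq2$. Moreover, $w(r)\le r/\sigma(r)$ for $r\ge b_3$.

The closed cone generated by
$$
\{(a,b,1):b\ge-1,\ |a|\le w(b)\}
$$
is convex and pointed, satisfies (4.2), and has $w$ as the function in Lemma 4.1. Lemma 4.2 gives (1.2) and $\tau(r)\ge r/w(r)\ge\sigma(r)$ for all large $r$. ∎
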